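\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[An Elementary Proof of the Hua--Qu Degree Bound]{An Elementary Proof of the Effective Degree Bound for Lasserre's Relaxation over Finite Variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hua and Qu bounded the order at which Lasserre's sum-of-squares (SOS) relaxation becomes exact for a problem in $n$ variables, provided that $n$ of the equality constraints have no common zero at infinity and the minimizers are nonsingular. We give a short proof of their theorem, with the same hypotheses, degree bound and number of squares. One division formula gives all the degree estimates, and one truncated binomial series handles all the singular points. Beyond Cramer's rule and interpolation, the only result used without proof is Hilbert's Nullstellensatz.
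\end{abstract}

\maketitle

\section{Introduction}

Lasserre's hierarchy \cite{Las} bounds the minimum of a polynomial from below by searching for SOS certificates of increasing degree. Each search is a semidefinite program whose size grows with the degree, so one would like to know in advance a degree at which the minimum itself is certified. Hua and Qu \cite{HQ} found such a degree for problems with no solution at infinity. The purpose of this paper is to prove their theorem by elementary means.

\subsection{Background}
Let $f,g_1,\ldots,g_k,h_1,\ldots,h_m$ belong to $\R[x]:=\R[x_1,\ldots,x_n]$. The problem under study is
\begin{equation}\label{eq:pop}
\begin{array}{ll}
\displaystyle\min_{x\in\R^n} & f(x)\\
\mathrm{s.t.} & g_1(x)=\cdots=g_k(x)=0,\\
& h_1(x)\geq 0,\ldots,h_m(x)\geq 0.
\end{array}
\end{equation}
Its feasible region $\cF$ is assumed nonempty, and $f_*$ is its optimal value. Put $h_0:=1$. The value $f_d^{sos}$ of the relaxation of order $d$ is the supremum of the numbers $c$ for which
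$$
f-c=\sum_{i=1}^k\lambda_ig_i+\sum_{j=0}^m\sigma_jh_j,
$$
where $\lambda_i\in\R[x]$, each $\sigma_j$ is SOS, and every summand has degree at most $2d$. Always $f_d^{sos}\le f_*$. An \textit{effective degree bound} is an explicit order $d$ at which such an identity holds with $c=f_*$.

\subsection{Related work}
For a zero-dimensional radical ideal, Parrilo \cite{Par} constructed certificates by interpolation. Laurent \cite{Lau} proved finite convergence over every finite complex variety, with an explicit order for grids. Hua and Qu \cite{HQ} extended this order to systems with no solution at infinity. Baldi, Krick and Mourrain \cite{BKM} later obtained certificates over any subfield of $\R$ under a weaker nonsingularity condition. Their degree bound takes a graded basis of the ideal as a hypothesis, and each of their multipliers may have as many squares as the dimension of the quotient ring. For general compact feasible regions, Huang \cite{Huang} gives bounds that also depend on quantitative optimality parameters.

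The algebra behind the degree bound goes back to Max Noether and Macaulay; see \cite{Mac,MS,Plo}. It is usually derived from the Cohen--Macaulay property of the polynomial ring. It can also be reached through multidimensional residues and their division formulas, which are developed analytically in \cite{BY,CDS} and algebraically in \cite{SS,BCRS}. We borrow a formula from this theory, but prove it directly.

\subsection{Contribution}
For a nonzero polynomial $p$, let $p^\infty$ be its homogeneous part of highest degree.

\begin{ass}\label{ass}
We have $k\ge n$, the polynomials $g_1,\ldots,g_n$ are nonzero, and the origin is the only common zero of $g_1^\infty,\ldots,g_n^\infty$ in $\CC^n$.
\end{ass}

Write $d_i:=\deg(g_i)$, so that $d_1,\ldots,d_n\geq 1$, and set
\begin{gather*}
\fn:=\sum_{i=1}^n(d_i-1),\qquad d_g:=\max(0,d_{n+1},\ldots,d_k),\\
d_h:=\max(0,\deg(h_1),\ldots,\deg(h_m)).
\end{gather*}
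We give a new proof of the following result.

\begin{theorem}[{\cite[Theorem 1]{HQ}}]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that every optimal solution $v$ of \eqref{eq:pop} satisfies
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}\nabla g_1(v)&\cdots&\nabla g_k(v)\end{bmatrix}=n.
\end{equation}
Then there are $\lambda_1,\ldots,\lambda_k,q_1,\ldots,q_{m+2}\in\R[x]$ with
\begin{equation}\label{eq:cert}
f-f_*=q_1^2+q_2^2+\sum_{i=1}^k\lambda_ig_i+\sum_{j=1}^m q_{j+2}^2h_j,
\end{equation}
such that $q_1^2+q_2^2$, each $\lambda_ig_i$ and each $q_{j+2}^2h_j$ have degree at most
$$
d_*:=\max\left(\deg(f),\ \fn+d_g,\ 2\fn+d_h\right).
$$
\end{theorem}

As in \cite{HQ}, we first find a certificate and then lower its degree. Both parts are simplified.

For the first part, \cite{HQ} decomposes the quotient ring by the structure theorem for Artinian rings and takes square roots in the local factors, according to whether the point is real and whether it is singular. We use the spare square $q_2^2$ and the inequality multipliers to leave a remainder that takes only the values $0$ and $1$ on the variety. A single formula then gives a square root of that remainder.

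For the second part, \cite{HQ} obtains a regular sequence from the unmixedness theorem, computes its Hilbert series, and compares the result with B\'ezout's theorem. We replace these steps by the identity \eqref{eq:div}, which is Cramer's rule followed by a linear functional. No dimension theory, regular sequence, Koszul complex or duality theorem is needed.

\subsection{Organization}
Section~\ref{sec:pre} lists the tools. Section~\ref{sec:sq} constructs the certificate, and Section~\ref{sec:deg} bounds its degree. Section~\ref{sec:disc} gives examples and traces the origin of each ingredient, and Section~\ref{sec:concl} concludes. The linear functional is constructed in the appendix.

\section{Notations and preliminaries}\label{sec:pre}

We work with the ideals $I:=\langle g_1,\ldots,g_n\rangle$ and $J:=\langle g_1,\ldots,g_k\rangle$ of $\R[x]$, and with the set $V\subset\CC^n$ of common zeros of $g_1,\ldots,g_k$. The symbols $x$, $g:=(g_1,\ldots,g_n)^\top$ and $g^\infty:=(g_1^\infty,\ldots,g_n^\infty)^\top$ denote columns. The zero polynomial has degree $-\infty$ and counts as a form of every degree.

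\begin{theorem}[{Nullstellensatz, see \cite[\S4.1]{CLO}}]\label{thm:null}
If $p\in\R[x]$ vanishes at every common complex zero of $p_1,\ldots,p_s\in\R[x]$, then $p^N\in\langle p_1,\ldots,p_s\rangle$ for all large $N$.
\end{theorem}

The usual statement gives complex multipliers, and taking real parts of their coefficients makes them real.

\textit{Cramer's rule} will mean the following. If $M$ is a square polynomial matrix and $Ma=b$, then $\det(M)\,a=\adj(M)\,b$. In particular, each $\det(M)\,a_i$ lies in the ideal generated by the entries of $b$.

Let $y=(y_1,\ldots,y_n)^\top$ be a second set of variables. For $p\in\R[x]$ define a row of polynomials in $(x,y)$ by $Dp(x,y):=\int_0^1\nabla p(tx+(1-t)y)^\top\,dt$. Then
\begin{equation}\label{eq:diff}
p(x)-p(y)=Dp(x,y)\,(x-y),\qquad Dp(x,x)=\nabla p(x)^\top.
\end{equation}
The map $D$ is linear and sends a form of degree $d$ to a row of forms of degree $d-1$. Applied to a column of polynomials, it gives the matrix made of the corresponding rows.

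\section{Sum of two squares representation over finite variety}\label{sec:sq}

This section produces a certificate with no control of degrees. Congruences are taken modulo $J$.

\begin{theorem}\label{thm:sq}
Suppose that $V$ is finite. Let $p\in\R[x]$ be nonnegative on $\cF$, and suppose that \eqref{eq:rank} holds at every point of $Z:=\{v\in\cF:p(v)=0\}$. Then there are $q,s_0,\ldots,s_m\in\R[x]$ such that
$$
p\equiv q^2+\sum_{j=0}^m s_j^2h_j.
$$
\end{theorem}

\begin{proof}
After multiplying $p$ by a positive constant, we may assume $p\geq1$ on $\cF\setminus Z$. We first choose $s_0,\ldots,s_m$ so that
\begin{equation}\label{eq:r}
r:=p-\sum_{j=0}^m s_j^2h_j\quad\text{equals $0$ on $Z$ and $1$ on $V\setminus Z$.}
\end{equation}
At each $v\in V\setminus Z$ we prescribe one value as follows, and we set all remaining values of the $s_j$ on $V$ to zero.
\begin{itemize}
\item If $v$ is real and $p(v)<1$, then $v\notin\cF$. Pick $j$ with $h_j(v)<0$ and let $s_j(v)$ be the real number $\sqrt{(p(v)-1)/h_j(v)}$.
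\item Otherwise let $s_0(v)$ be a square root of $p(v)-1$, choosing conjugate roots at conjugate points. This root is real if $v$ is real.
\end{itemize}
Interpolate these values by complex polynomials. The data are invariant under conjugation, so taking real parts of the coefficients does not change the values on $V$. This gives \eqref{eq:r}.

For $v\in Z$, let $\tilde g$ be a column of $n$ of the $g_i$ whose gradients at $v$ are independent, and put
$$
\delta_v(x):=\det D\tilde g(x,v)\,/\det D\tilde g(v,v).
$$
Then $\delta_v(v)=1$. Cramer's rule applied to $D\tilde g(x,v)(x-v)=\tilde g(x)$ gives $\delta_v\cdot(x_i-v_i)\equiv0$ for all $i$. Since $r(v)=0$, it follows that $\delta_vr\equiv0$. Hence the polynomial
$$
u:=(1-r)\prod_{v\in Z}(1-\delta_v)
$$
satisfies $ru\equiv r(1-r)$, that is, $r^2\equiv r(1-u)$.

Moreover $u$ vanishes on $V$, so $u^N\equiv0$ for some $N\ge 1$ by Theorem~\ref{thm:null}. Let $T\in\R[t]$ be the Taylor polynomial of $(1-t)^{-1/2}$ at $0$ of degree $N-1$. Then $t^N$ divides $(1-t)T(t)^2-1$, and $q:=r\,T(u)$ satisfies
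\[
q^2\equiv r(1-u)T(u)^2\equiv r.\qedhere
\]
\end{proof}

\section{Effective degree bound}\label{sec:deg}

We now divide by $g_1,\ldots,g_n$ with control of both the remainder and the quotients. Assumption~\ref{ass} enters through the following lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:L}
Under Assumption~\ref{ass}, there is a linear map $L:\R[x]\to\R$ such that
\begin{enumerate}
\item[(a)] $L(p)=0$ if $p\in I$;
\item[(b)] $L(p)=0$ if $\deg(p)<\fn$;
\item[(c)] $L\left(\det Dg^\infty(0,x)\right)=1$.
\end{enumerate}
\end{lemma}

\begin{prop}\label{prop:div}
Under Assumption~\ref{ass}, every $p\in\R[x]$ can be written as
$$
p=\rho(p)+\sum_{i=1}^n\lambda_ig_i,\qquad \deg(\rho(p))\le\fn,\qquad \deg(\lambda_ig_i)\le\deg(p),
$$
with $\rho(p)=0$ whenever $p\in I$.
\end{prop}

\begin{proof}
Let $\Delta:=\det Dg(x,y)$, and let $\Delta_i$ be the same determinant with its $i$th row replaced by $Dp(x,y)$. Thus $(\Delta_1,\ldots,\Delta_n)=Dp\cdot\adj(Dg)$. Adding the degrees of the rows gives
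$$
\deg(\Delta)\le\fn,\qquad \deg(\Delta_i)\le\fn+\deg(p)-d_i.
$$
Apply Cramer's rule to $Dg\cdot(x-y)=g(x)-g(y)$ and multiply on the left by $Dp$. By \eqref{eq:diff},
\begin{equation}\label{eq:bez}
\Delta\cdot\bigl(p(x)-p(y)\bigr)=\sum_{i=1}^n\Delta_i\cdot\bigl(g_i(x)-g_i(y)\bigr).
\end{equation}

Let $L_y:\R[x,y]\to\R[x]$ apply $L$ in the variables $y$, treating $x$ as constant. By (b), it annihilates every monomial of degree less than $\fn$ in $y$, so it lowers total degrees by at least $\fn$. The only terms of $\Delta$ that can survive have total degree $\fn$ and are free of $x$. Their sum is $\det Dg^\infty(0,y)$, so $L_y(\Delta)=1$ by (c). Also $L_y(\Delta_i\,g_i(y))=0$ by (a). Applying $L_y$ to \eqref{eq:bez} therefore yields
\begin{equation}\label{eq:div}
p(x)=L_y\bigl(\Delta\cdot p(y)\bigr)+\sum_{i=1}^nL_y(\Delta_i)\,g_i(x).
\end{equation}
Let $\rho(p)$ be the first term on the right. It has degree at most $\fn$ because $\Delta$ does, and it is zero for $p\in I$ by (a). Finally, $\lambda_i:=L_y(\Delta_i)$ has degree at most $\deg(p)-d_i$.
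\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:div}, $\R[x]/I$ has finite dimension. The powers of each $x_i$ are thus linearly dependent modulo $I$, so each coordinate takes finitely many values on $V$, and $V$ is finite.

Theorem~\ref{thm:sq} with $p=f-f_*$ now gives an identity of the form \eqref{eq:cert}. Replace $q_1,\ldots,q_{m+2}$ and $\lambda_{n+1},\ldots,\lambda_k$ by their images under $\rho$. They keep their classes modulo $I$ and now have degree at most $\fn$. Hence
$$
\phi:=(f-f_*)-q_1^2-q_2^2-\sum_{i=n+1}^k\lambda_ig_i-\sum_{j=1}^mq_{j+2}^2h_j
$$
lies in $I$, and each of its summands has degree at most $d_*$. Since $\rho(\phi)=0$, Proposition~\ref{prop:div} provides new $\lambda_1,\ldots,\lambda_n$ with $\phi=\sum_{i=1}^n\lambda_ig_i$ and $\deg(\lambda_ig_i)\le d_*$.
\end{proof}

\begin{remark}
For $c<f_*$ the same proof applies to $p=f-c$. Then $Z$ is empty and \eqref{eq:rank} is not needed. So Assumption~\ref{ass} alone gives $f_d^{sos}=f_*$ whenever $2d\ge d_*$. In \cite[Corollary 3]{HQ} this is deduced with the help of Putinar's Positivstellensatz.
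\end{remark}

\section{Discussions on the proof}\label{sec:disc}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\subsection{Examples}
In both examples $n=k=1$ and $m=0$. For a monic $g_1$, the number $L(p)$ is then the coefficient of $x^{d_1-1}$ in the remainder of $p$, and \eqref{eq:div} is Euclidean division.

\begin{example}
Let $g_1=x(x-1)^2$ and $f=x$. The minimizer $0$ is nonsingular, while the point $1$ is singular. The proof of Theorem~\ref{thm:sq} gives $r=x$, $\delta_0=(x-1)^2$ and $u\equiv x(1-x)$, so $u^2\equiv0$. Thus $q=x(1+u/2)\equiv x(3-x)/2$, and we obtain a certificate of degree $2\fn=4$:
$$
x=\Bigl(\frac{x(3-x)}2\Bigr)^2+\frac{4-x}4\,g_1.
$$
\end{example}

\begin{example}
The square $s_0^2$ cannot be omitted in general. Let $g_1=x(x^2+1)^2$ and $f=x^2(x^2+1)$. The only feasible point is $0$, which is nonsingular, and $f_*=0$. If $f\equiv q^2$, then $x^2+1$ divides $q$. It follows that $(x^2+1)^2$ divides $f$, which is false.
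\end{example}

\subsection{Origin of the ingredients}
For $p=f-f_*$, Theorem~\ref{thm:sq} is \cite[Corollary 1]{HQ}, and the last paragraph of the proof of Theorem~\ref{thm:main} follows \cite{HQ} as well. Interpolating square roots, and using a violated inequality at each infeasible point, come from \cite{Par}. Truncating a binomial series at a nilpotent element is a standard device, used for SOS certificates in \cite{NDS}. The relation $r^2\equiv r(1-u)$ is a concrete form of the condition $r\in J+\langle r^2\rangle$ of \cite{BKM}, where it is noted that simple zeros imply this condition. The normalization \eqref{eq:r} is what lets one series serve all the points of $V$ while keeping the number of squares.

The content of Proposition~\ref{prop:div} is classical. The bound on $\rho(p)$ is Macaulay's, and the case $p\in I$ is Max Noether's theorem, also called the H-basis property. The determinant $\Delta$ is the Bezoutian, $L$ is the global residue, and property (b) is the Euler--Jacobi theorem. The expression for $\rho(p)$ is formula (0.9) of Cattani, Dickenstein and Sturmfels \cite{CDS}, the closest precedent for Section~\ref{sec:deg}. They derive it from Weil's integral formula and point out that it leads to an effective division under Assumption~\ref{ass}.

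Our construction of $L$ combines the transformation law \cite[(0.6)]{CDS} with the description of a residue as the top coefficient of a normal form \cite[(4.2)]{CDS}. There these are theorems about a residue defined by integration. Here they serve as the definition. We never need to know that $L$ is independent of the choices made, so none of the theory is required. Lemma~\ref{lem:W} below is a special case of a lemma of Wiebe \cite{Wie} on transition determinants.

\section{Conclusion and perspectives}\label{sec:concl}

The theorem of Hua and Qu follows from two explicit formulas: $q=r\,T(u)$ for the square root and \eqref{eq:div} for the degrees. The exponents supplied by the Nullstellensatz need no estimate, since they do not appear in the final bound. An extension to systems with solutions at infinity, such as the KKT systems discussed in \cite{HQ}, would call for a substitute for Lemma~\ref{lem:L}.

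\appendix

\section{Proof of Lemma~\ref{lem:L}}\label{app}

\begin{lemma}\label{lem:W}
Let $N\ge1$, and let $C$ be an $n\times n$ matrix over $\R[x]$ with $Cx=(x_1^N,\ldots,x_n^N)^\top$. Then the monomial $\mu:=(x_1\cdots x_n)^{N-1}$ has coefficient $1$ in $\det C$.
\end{lemma}

\begin{proof}
This is clear for $n=1$. For $n>1$, let $C'$ be $C$ without its last row and column. The last row of Cramer's rule gives
$$
x_n\det C-x_n^N\det C'\in\langle x_1^N,\ldots,x_{n-1}^N\rangle.
$$
The monomial $x_n\mu$ occurs in no element of this ideal. So the coefficient of $\mu$ in $\det C$ equals that of $(x_1\cdots x_{n-1})^{N-1}$ in $\det C'$. Setting $x_n=0$ does not change the latter coefficient, and makes $C'$ satisfy the hypothesis in $n-1$ variables. We conclude by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:L}]
By Assumption~\ref{ass} and Theorem~\ref{thm:null}, there are $N\ge\max(d_1,\ldots,d_n)$ and a polynomial matrix $A$ with
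$$
Ag^\infty=(x_1^N,\ldots,x_n^N)^\top.
$$
Taking homogeneous components, we may assume that $A_{ij}$ is a form of degree $N-d_j$. With $\mu$ as in Lemma~\ref{lem:W}, $\det A$ is then a form of degree $\deg(\mu)-\fn$. The entries of $F:=Ag$ satisfy $F_i=x_i^N+(\text{terms of lower degree})$.

Write each $\gamma\in\NN^n$ as $N\alpha+\beta$ with $\alpha\in\NN^n$ and $0\le\beta_i<N$, and put
$$
b_\gamma:=F_1^{\alpha_1}\cdots F_n^{\alpha_n}x^\beta=x^\gamma+(\text{terms of lower degree}).
$$
By triangularity, for every $d$ the $b_\gamma$ with $|\gamma|\le d$ form a basis of the polynomials of degree at most $d$. Let $\ell(p)$ be the coordinate of $p$ on the basis element $b_{(N-1,\ldots,N-1)}=\mu$. This functional has two properties.
\begin{itemize}
\item It vanishes on $\langle F_1,\ldots,F_n\rangle$, because each $F_ib_\gamma$ is a basis element other than $\mu$.
\item If $\deg(p)\le\deg(\mu)$, then $\ell(p)$ is the ordinary coefficient of $\mu$ in $p$. This follows by comparing the terms of degree $\deg(\mu)$ in the expansion of $p$.
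\end{itemize}

Define $L(p):=\ell(p\det A)$. Cramer's rule for $Ag=F$ gives $g_j\det A\in\langle F_1,\ldots,F_n\rangle$ for $j\le n$, which proves (a). If $\deg(p)<\fn$, then $\deg(p\det A)<\deg(\mu)$, which proves (b). Finally, \eqref{eq:diff} gives $Dg^\infty(0,x)\,x=g^\infty(x)$, so $C:=A\cdot Dg^\infty(0,x)$ satisfies the hypothesis of Lemma~\ref{lem:W}. Since $\det C$ is a form of degree $\deg(\mu)$, we get $L(\det Dg^\infty(0,x))=\ell(\det C)=1$, which proves (c).
\end{proof}

\end{document}
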